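# A short proof that cone-constrained singular values are NP-hard to compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbarino, Gillis and Sossa proved that three quantities are NP-hard to compute: the least Pareto singular value of a matrix, its least singular value relative to two polyhedral cones, and the maximal angle between two polyhedral cones. We give a short proof of all three results that assumes only the NP-hardness of 3-SAT. A formula is encoded as the difference of a binary matrix and an orthogonal projector, and the analysis is the equality case of the Cauchy–Schwarz inequality. We also obtain their polynomial-time reduction from singular values to angles, for arbitrary rational data, from a closed formula. The same instances show that the three optimal values are NP-hard to approximate within an additive error of $1/(20d^2)$ in dimension $d$.

**Keywords.** Pareto singular values, polyhedral cones, maximal angle, NP-hardness, satisfiability.

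**AMS subject classification.** 15A18, 68Q17, 90C26.

## 1 Introduction

The minimum of a bilinear form over two unit spheres can be read from a singular value decomposition. The situation changes when each vector must also lie in a cone. Given $A\in\mathbb R^{m\times n}$ and nonzero closed convex cones $P\subseteq\mathbb R^m$ and $Q\subseteq\mathbb R^n$, Seeger and Sossa [11] studied the *least cone-constrained singular value problem*

$$\mathrm{SV}(A,P,Q):\qquad \min_{u,v}\ \langle u,Av\rangle\quad\text{s.t.}\quad u\in P,\ v\in Q,\ \|u\|=\|v\|=1 .$$

Two special cases have their own names:

$$\mathrm{PSV}(A):=\mathrm{SV}(A,\mathbb R^m_+,\mathbb R^n_+),\qquad\qquad \mathrm{MA}(P,Q):=\mathrm{SV}(I,P,Q).$$

The first gives the *least Pareto singular value* of $A$ [12]. The second, where $m=n$, gives the cosine of the *maximal angle* between $P$ and $Q$.

Barbarino, Gillis and Sossa [1] showed that all three problems are NP-hard for cones given by finitely many generators. Their proof has four links:

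1. the NP-hardness of the maximum edge biclique problem, due to Peeters [10];
2. the theorem of Gillis and Glineur [4] that the best nonnegative rank-one approximations of a penalized biadjacency matrix identify maximum bicliques;
3. the equivalence of this approximation problem with PSV, due to Seeger and Sossa [12];
4. a rational factorization that turns SV into MA. It is built by appending rows to make the columns orthogonal, clearing denominators, and equalizing the column norms through greedy decompositions into sums of squares [1, Lemma 2].

The first three links can be replaced by an argument that Gillis and Kumar [5, proof of Theorem 5] attribute to N. D. Stein. A diagonal shift reduces copositivity testing to the maximization of a positive semidefinite quadratic form over nonnegative unit vectors. This is an instance of PSV, because the associated bilinear form has the same maximum. That route leaves the combinatorial work to the theorem of Murty and Kabadi [9] on the hardness of copositivity, and it still needs the fourth link to reach MA.

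**Contribution and outline of the paper.** In Section 2.1, we reduce 3-SAT directly to PSV. The proof involves no intermediate problem, penalty parameter, diagonal shift or optimality conditions. In Section 2.2, we replace the fourth link by an explicit formula. Together, these two steps recover the three hardness results of [1] and its general reduction from SV to MA. Section 3, which is not needed for those results, treats approximate computation, a question left aside in [1, Remark 1].

Several ingredients have precedents. Our matrix of conflicting literals comes from Karp's reduction of satisfiability to the clique problem [6]. Controlling the support of a nonnegative vector by a quadratic form goes back to Motzkin and Straus [8]. The closest construction we know is that of Bassirian, Fefferman and Marwaha [2, Section 3.1], for quantum proofs with nonnegative amplitudes: the quadratic form of our projector is the sum of their density and validity tests. They seek a constant gap, and use a rigidity lemma, expanders and the PCP theorem, none of which is needed here. Finally, Kerenidis and Prakash [7] factor $A/\|A\|_F$ through two isometries into a tensor product. Their factors involve the row norms of $A$, which may be irrational, and our Lemma 1 is a rational construction in the same spirit.

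**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\delta_{jk}$ for the Kronecker delta. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Inequalities between vectors are entrywise, and the support of a vector is the set of indices of its nonzero entries. The image of a cone $P$ under a matrix $U$ is $UP$.

## 2 Computational complexity

We first treat PSV and SV (Theorem 2 and Corollary 1), and then MA (Theorem 3 and Corollary 2).

**Remark 1** (Model of computation). Matrices are rational, cones are given by rational generators, and time is measured in the Turing model. For each problem, we prove that it is NP-hard to decide whether the optimal value is at most a given rational number. The proofs also show that a solution pair of the constructed instance reveals whether the formula is satisfiable. Hardness therefore holds whether one asks for the optimal value or for a solution pair.

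### 2.1 The Pareto problem is NP-hard

The only external result we use is the following.

**Theorem 1** (3-SAT [3, 6]). *It is NP-hard to decide whether a conjunction of clauses, each a disjunction of three not necessarily distinct literals, is satisfiable.*

Let $\varphi$ be such a formula with $r\ge1$ clauses, and let $n=3r$. Number its literal occurrences from $1$ to $n$, so that the clauses are the consecutive triples of $[n]$. Two indices *conflict* if their literals are negations of each other. Then

$$\varphi\text{ is satisfiable}\iff\text{some }T\subseteq[n]\text{ meets every clause and has no conflicting pair.}\tag{1}$$

Indeed, the true literals of a satisfying assignment form such a set, and the literals of such a set can be made true simultaneously.

We use one matrix for each of the two requirements on $T$. Let $E\in\{0,1\}^{n\times n}$ have $E_{pq}=1$ exactly when $p$ and $q$ conflict. Let $\Pi$ be the orthogonal projector onto

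$$L=\{x\in\mathbb R^n:\ x_1+x_2+x_3=x_4+x_5+x_6=\dots=x_{n-2}+x_{n-1}+x_n\}.$$

Explicitly, $\Pi x$ is obtained by subtracting from each entry of $x$ the mean over its clause and adding the mean over $[n]$. (The result lies in $L$. The correction is constant on each clause and sums to zero, so it is orthogonal to $L$.) Hence

$$A_\varphi:=E-\Pi$$

is computable in polynomial time, and $nA_\varphi$ has integer entries of magnitude $O(n)$.

**Theorem 2.** *The optimal value of $\mathrm{PSV}(A_\varphi)$ is at least $-1$, with equality if and only if $\varphi$ is satisfiable. Consequently, $\mathrm{PSV}(A)$ is NP-hard.*

*Proof.* For nonnegative unit vectors $u$ and $v$, we have

$$\langle u,Ev\rangle\ge0\qquad\text{and}\qquad\langle u,\Pi v\rangle\le\|\Pi v\|\le1,$$

so $\langle u,A_\varphi v\rangle\ge-1$. Moreover, $\langle u,\Pi v\rangle=1$ holds exactly when $u=\Pi v=v$. Since the minimum is attained, it equals $-1$ if and only if there is a unit vector $u$ with

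$$u\ge0,\qquad u\in L,\qquad\langle u,Eu\rangle=0.\tag{2}$$

Suppose that such a vector exists. Its clause sums are equal and their total is positive, so its support meets every clause. The support has no conflicting pair, because $\langle u,Eu\rangle=0$. By (1), $\varphi$ is satisfiable.

Conversely, given a satisfying assignment, choose one true literal in each clause. The indicator vector of the chosen indices, divided by $\sqrt r$, is a unit vector satisfying (2). ∎

Orthants are polyhedral cones, so the general problem is hard as well.

**Corollary 1.** *The problem $\mathrm{SV}(A,P,Q)$ is NP-hard for polyhedral cones $P$ and $Q$.*

### 2.2 The maximal angle problem is NP-hard

To pass to angles, we write $\langle u,Av\rangle$ as a fixed multiple of the inner product of isometric images of $u$ and $v$.

**Lemma 1.** *Given $A=(a_{ij})\in\mathbb Q^{m\times n}$, one can compute in polynomial time a rational number $c>0$ and rational matrices $U,V$ with orthonormal columns and $mn^2+m+n$ rows such that $A=c\,U^\top V$.*

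*Proof.* Let $f=\|A\|_F^2\in\mathbb Q$. Index the coordinates of $\mathbb R^{mn^2}$ by $(i,j,k)\in[m]\times[n]\times[n]$, and define matrices $U_0,V_0$ by

$$(U_0u)_{ijk}=u_i\,\delta_{jk},\qquad\qquad(V_0v)_{ijk}=a_{ij}\,v_k .$$

Summing over $i,j,k$ gives

$$\langle U_0u,V_0v\rangle=\langle u,Av\rangle,\qquad\|U_0u\|^2=n\|u\|^2,\qquad\|V_0v\|^2=f\|v\|^2.\tag{3}$$

To normalize without square roots, set

$$U=\frac1{n+1}\begin{pmatrix}2U_0\\(n-1)I_m\\0_{n\times m}\end{pmatrix},\qquad V=\frac1{f+1}\begin{pmatrix}2V_0\\0_{m\times n}\\(f-1)I_n\end{pmatrix},\qquad c=\frac{(n+1)(f+1)}4 .$$

By (3) and the identity $4t+(t-1)^2=(t+1)^2$, both $U$ and $V$ preserve norms, and $c\,U^\top V=U_0^\top V_0=A$. Each entry is obtained from $n$, $f$ and at most one entry of $A$ by a bounded number of arithmetic operations, so the construction takes polynomial time. ∎

The reduction now follows by a change of variables, as in [1, Theorem 3].

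**Theorem 3.** *Let $A,U,V,c$ be as in Lemma 1, and let $P\subseteq\mathbb R^m$ and $Q\subseteq\mathbb R^n$ be nonzero closed convex cones. The optimal value of $\mathrm{SV}(A,P,Q)$ is $c$ times that of $\mathrm{MA}(UP,VQ)$, and the map $(u,v)\mapsto(Uu,Vv)$ is a bijection between their solution pairs. For cones given by rational generators, this is a polynomial-time reduction.*

*Proof.* Since $U$ and $V$ are isometries, the map is a bijection between the two feasible sets, with inverse $(x,y)\mapsto(U^\top x,V^\top y)$. The objectives are related by $\langle u,Av\rangle=c\,\langle Uu,Vv\rangle$. If the columns of $G$ and $H$ generate $P$ and $Q$, then those of $UG$ and $VH$ generate $UP$ and $VQ$. ∎

**Corollary 2.** *The problem $\mathrm{MA}(P,Q)$ is NP-hard, even when each cone is given by rational orthonormal generators.*

*Proof.* Apply Lemma 1 to $A_\varphi$. By Theorems 2 and 3, $\varphi$ is satisfiable if and only if the optimal value of $\mathrm{MA}(U\mathbb R^n_+,V\mathbb R^n_+)$ is at most $-1/c$. ∎

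## 3 Approximate computation

The reductions above do not depend on exact arithmetic, because unsatisfiable formulas stay away from the threshold.

**Proposition 1.** *If $\varphi$ is unsatisfiable, then the optimal value of $\mathrm{PSV}(A_\varphi)$ is at least $-1+1/(8n^2)$.*

*Proof.* Let $u,v$ be nonnegative unit vectors, and let $w=\Pi v$. Expanding the squares and using $\langle v,w\rangle=\|w\|^2$ gives

$$1+\langle u,A_\varphi v\rangle=\langle u,Ev\rangle+\tfrac12\|u-w\|^2+\tfrac12\|v-w\|^2,\tag{4}$$

where all three terms on the right are nonnegative.

Since $\mathbf 1\in L$, we have $\langle\mathbf 1,w\rangle=\langle\mathbf 1,v\rangle\ge\|v\|=1$. Since $w\in L$, each clause sum of $w$ is then at least $1/r=3/n$. Thus the set $\{p:w_p\ge1/n\}$ meets every clause, and by (1) it contains a conflicting pair $p,q$.

If $u_p\le1/(2n)$ or $v_q\le1/(2n)$, then one of the last two terms of (4) is at least $1/(8n^2)$. Otherwise, the first term is at least $u_pv_q>1/(4n^2)$. ∎

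**Corollary 3.** *For each of PSV, SV and MA, with both cones polyhedral in $\mathbb R^d$ and $d$ part of the input, it is NP-hard to approximate the optimal value within an additive error of $1/(20d^2)$.*

*Proof.* It suffices to show that the optimal value for an unsatisfiable formula exceeds the threshold by at least $1/(8d^2)$, which is more than twice the allowed error. For PSV and SV, this is Proposition 1 with $d=n$.

For MA, the instance of Corollary 2 has $d=n^3+2n$, and the excess is at least $1/(8n^2c)$. Here $f\le(\|E\|_F+\|\Pi\|_F)^2\le4n^2$, so $c\le\frac52n^3$. As $n\ge3$, we get $n^2c\le n^6\le d^2$. ∎

## 4 Conclusion

The NP-hardness of PSV, SV and MA follows from two elementary observations. A nonzero nonnegative vector with equal clause sums meets every clause, and every bilinear form is an inner product through (3). The price of the closed formula in Lemma 1 is an ambient dimension of $mn^2+m+n$. This can exceed the dimension in [1, Lemma 2], although it does not depend on the bit length of the entries of $A$.

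## References

[1] G. Barbarino, N. Gillis, and D. Sossa. Computing the least cone-constrained singular value of matrices. *J. Optim. Theory Appl.*, 210:4, 2026. arXiv:2504.04069, first circulated as *Computing cone-constrained singular values of matrices*. Statement numbers refer to the revised arXiv version.

[2] R. Bassirian, B. Fefferman, and K. Marwaha. Quantum Merlin-Arthur and proofs without relative phase. arXiv:2306.13247, 2023.

[3] S. A. Cook. The complexity of theorem-proving procedures. In *Proc. 3rd ACM Symposium on Theory of Computing*, pages 151–158, 1971.

[4] N. Gillis and F. Glineur. A continuous characterization of the maximum-edge biclique problem. *J. Glob. Optim.*, 58:439–464, 2014.

[5] N. Gillis and A. Kumar. Exact and heuristic algorithms for semi-nonnegative matrix factorization. *SIAM J. Matrix Anal. Appl.*, 36:1404–1424, 2015. arXiv:1410.7220.

[6] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

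[7] I. Kerenidis and A. Prakash. Quantum recommendation systems. In *Proc. 8th Innovations in Theoretical Computer Science Conference*, 2017. arXiv:1603.08675.

[8] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17:533–540, 1965.

[9] K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.*, 39:117–129, 1987.

[10] R. Peeters. The maximum edge biclique problem is NP-complete. *Discrete Appl. Math.*, 131:651–654, 2003.

[11] A. Seeger and D. Sossa. Cone-constrained singular value problems. *J. Convex Anal.*, 30:1285–1306, 2023.

[12] A. Seeger and D. Sossa. Singular value problems under nonnegativity constraints. *Positivity*, 27, 2023.
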